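\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Identifiability of bipartite exchangeable networks by submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $U$-statistic on a weighted bipartite network estimates a feature of the law of a submatrix of fixed size. For Poisson graphons of rank one, a $2\times2$ submatrix is known to determine the parameters. We ask what size is needed beyond rank one. We prove that a $3\times3$ submatrix determines every graphon of rank two among all graphons, that this size is optimal, and that there is a graphon of rank three which no finite submatrix determines. The cause is continuous symmetry. On a regular latent space, of finite rank or not, a finite submatrix suffices for every latent distribution if and only if the space has finitely many symmetries. More precisely, up to an additive constant, the size needed is the order of the autocorrelation that determines the latent distribution modulo symmetry. We apply these results to block models, latent distance models and network comparison.
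\end{abstract}

\noindent\textbf{Keywords:} row-column exchangeability, graphon, identifiability, $U$-statistics, higher-order autocorrelation.

\section{Introduction}

\paragraph{Weighted bipartite graphons} Interaction counts between two sets of nodes form a rectangular matrix $Y$. A standard model gives independent latent variables $\xi_i$ and $\eta_j$ to the rows and the columns, then draws $Y_{ij}$ from a Poisson distribution with mean $w(\xi_i,\eta_j)$. The matrix $Y$ is row-column exchangeable and dissociated \citep{aldous}. When $w(x,y)=\lambda f(x)g(y)$ has rank one, this is the bipartite expected degree distribution (BEDD) model. Superposing $r$ BEDD layers on the same nodes gives a graphon of rank at most $r$.

\paragraph{Identifiability by a quadruplet} \citet{leminh23} studies $U$-statistics of $2\times2$ submatrices, called quadruplets. His Section~3.1 shows that the law of one quadruplet determines the parameters of a Poisson-BEDD model, although they are infinite-dimensional. Limit theorems are now available for kernels of any size \citep{leminh25,leminh26}. They do not say what size to use, and a kernel of size $s\times s$ only estimates a feature of the law of an $s\times s$ submatrix. This leads to our question: \emph{how far beyond rank one does a submatrix of fixed size determine the model, and what size is needed?}

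The law of the infinite matrix is a complete invariant, as in the reconstruction theorem of \citet{gromov} and \citet{vershik}. For finite submatrices, the results that we know mostly concern block models. \citet{amr} show that three nodes identify a weighted block model with pairwise distinct parameters, and that an affiliation model with $Q$ groups needs at least $Q$ nodes. \citet{keribin} treat binary latent block models with distinct expected degrees. For binary graphs, step graphons are determined by finitely many subgraph densities \citep{lovaszsos}, and no other graphon of finite rank is \citep{lovaszszegedy}. Recently, \citet{dharmawan} showed that no fixed motif size identifies all binary degree-corrected block models of rank two.

\paragraph{Rank and symmetry} For weighted networks, we find that the answer is $2\times2$ in rank one, $3\times3$ in rank two, and no finite size in rank three. The positive statements need no genericity, separation or smoothness. They allow any graphon as a competitor, so the submatrix also certifies the rank.

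We then identify the obstruction for a general class of latent position models. Every regular latent space contains a finite configuration whose intensities fix its position up to symmetry. Conditioning on this configuration reduces our question to the recovery of a measure from its autocorrelations under a compact group. The latter problem is classical \citep{adler,chazan,jaming,bandeira}, and we borrow from it the use of power sums and of Fourier series whose frequencies satisfy no short relation. What we add is the reduction, the resulting dichotomy, and the exact size in rank two. Symmetries also appear in \citet{sogan}, where they obstruct a different task, the recovery of the positions of individual nodes.

\paragraph{Outline} Section~\ref{sec:main} states and proves the theorems, using three propositions whose proofs are in the appendices. Section~\ref{sec:app} gives examples and a test for network comparison. Section~\ref{sec:disc} discusses what remains open.

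\section{Main result}\label{sec:main}

\subsection{Framework}

A \emph{graphon} is a triple $\w=(w,\mu,\nu)$, where $\mu$ and $\nu$ are probability measures on standard Borel spaces and $w$ is a bounded, measurable, nonnegative function on their product. Given a family of distributions $(\mathcal L(t))_{t\ge0}$, it generates
\[
\xi_i\overset{iid}{\sim}\mu,\qquad \eta_j\overset{iid}{\sim}\nu,\qquad W_{ij}=w(\xi_i,\eta_j),\qquad Y_{ij}\mid W\overset{ind}{\sim}\mathcal L(W_{ij}).
\]
We use the assumption of \citet{leminh23}, with its integrability made explicit.

\begin{assumption}\label{ass}
For each $k\ge0$ there is a function $\Psi_k$ such that, for $X\sim\mathcal L(t)$, we have $\E[\Psi_k(X)]=t^k$ and $\E|\Psi_k(X)|$ is locally bounded in $t$.
\end{assumption}

For the Poisson family, $\Psi_k$ is the falling factorial. Let $Q_s$ be the law of $(W_{ij})_{i,j\le s}$. Since $\E[\prod\Psi_{k_{ij}}(Y_{ij})]=\E[\prod W_{ij}^{k_{ij}}]$ and $W$ is bounded, $Q_s$ and the law of $(Y_{ij})_{i,j\le s}$ determine each other. We therefore work with $W$.

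\begin{definition}
Two graphons are equivalent if they have the same $Q_s$ for all $s$. The identification size $s(\w)$ is the least $s\ge1$ such that every graphon with the same $Q_s$ as $\w$ is equivalent to $\w$. It is $\infty$ if there is no such $s$.
\end{definition}

For tuples $S=(x_i)$ and $T=(y_j)$, we write $w(S,T)$ for the matrix $(w(x_i,y_j))$. A graphon has \emph{rank} $r$ if $Q_r$ charges the invertible matrices and $Q_{r+1}$ does not. This is the usual rank. Indeed, by Fubini's theorem there are then $r$-tuples $S,T$ with $w(x,y)=w(x,T)w(S,T)^{-1}w(S,y)$ almost everywhere. So the graphon is equivalent to a \emph{dot product graphon}: $w(u,v)=\langle u,v\rangle$, the supports $K,L$ of $\mu,\nu$ are compact and span $\R^r$, and $w\ge0$ on $K\times L$. Such triples $(K,L,w)$ are examples of the following notion.

\begin{definition}
A regular latent space is a triple $(K,L,w)$, where $K\subset\R^d$ and $L\subset\R^{d'}$ are nonempty and compact, and $w$ is $C^1$ near $K\times L$ and nonnegative on it. We require the following conditions, and the same conditions with rows and columns exchanged:
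\begin{enumerate}
\item[(R1)] the functions $w(x,\cdot)$ on $L$, for $x\in K$, are pairwise distinct;
\item[(R2)] for each $x\in K$, the gradients $\nabla_xw(x,y)$, $y\in L$, span $\R^d$.
\end{enumerate}
\end{definition}

A \emph{symmetry} $g$ is a pair of maps $K\to K$ and $L\to L$, both denoted by $g$, such that $w(gx,gy)=w(x,y)$. The symmetries form a compact group $G$ of homeomorphisms (Lemma~\ref{lem:group}). A \emph{latent law} is a product probability measure $\rho=\mu\otimes\nu$ on $K\times L$. It is \emph{full} if its support is $K\times L$. We denote its graphon by $\w_\rho$ and its image under $g$ by $g\rho$. With $dg$ the Haar probability measure, its autocorrelation of order $k$ is
\[
A_k(\rho)=\int_G(g\rho)^{\otimes k}\,dg .
\]
It determines $A_l(\rho)$ for $l\le k$, and also $Q_k$. Let $k(\rho)$ be the least $k\ge1$ such that every latent law $\rho'$ with $A_k(\rho')=A_k(\rho)$ lies in the orbit $G\rho$, and $k(\rho)=\infty$ if there is none.

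\subsection{Theorems}

\begin{theorem}[Rank]\label{th:rank}
Every graphon of rank one has $s(\w)\le2$, and every graphon of rank two has $s(\w)\le3$. Both bounds are attained. There is a positive graphon of rank three with $s(\w)=\infty$.
\end{theorem}

The graphon of rank three is explicit. It is a superposition of three BEDD layers, with real-analytic latent densities on a circle. The next theorem shows that the rotations of this circle are responsible.

\begin{theorem}[Symmetry]\label{th:sym}
Let $(K,L,w)$ be a regular latent space.
\begin{enumerate}
\item If $G$ is finite, then $s(\w_\rho)\le a+|G|$ for every full latent law $\rho$, where $a<\infty$ depends only on $(K,L,w)$.
\item If $G$ is infinite, then $s(\w_\rho)=\infty$ for some full latent law $\rho$.
\end{enumerate}
\end{theorem}

Both parts follow from a statement about individual latent laws.

\begin{theorem}[Reduction]\label{th:red}
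For every regular latent space there is an integer $a$ such that, for every full latent law $\rho$,
\[
k(\rho)\le s(\w_\rho)\le a+k(\rho).
\]
\end{theorem}

Thus infinitely many symmetries do not prevent identification of every latent law.

\begin{corollary}\label{cor:band}
If $\rho$ is full and the measures $g\rho$, $g\in G$, span a finite-dimensional space, then $s(\w_\rho)<\infty$.
\end{corollary}

\subsection{Proof of Theorem~\ref{th:red}}

The constant $a$ is the size of any set of landmarks of the following kind.

\begin{definition}
A frame of size $a=\max(p,q)$ is a pair $(S,T)\in K^p\times L^q$ such that:
\begin{enumerate}
\item[(F1)] the maps $x\mapsto w(x,T)$ on $K$ and $y\mapsto w(S,y)$ on $L$ are injective;
\item[(F2)] every $(S',T')\in K^p\times L^q$ with $w(S',T')=w(S,T)$ equals $(gS,gT)$ for some $g\in G$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:frame}
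Every regular latent space has a frame.
\end{proposition}

This is proved in Appendix~\ref{app:frame}. A frame lets us read latent positions from the intensities.

\begin{lemma}\label{lem:read}
Suppose that there is a frame of size $a$. Let $\rho$ be full and $k\ge1$.
\begin{enumerate}
\item A graphon with the same $Q_{a+1}$ as $\w_\rho$ is equivalent to $\w_{\rho'}$ for some latent law $\rho'$.
\item If $\w_{\rho'}$ and $\w_\rho$ have the same $Q_{a+k}$, then $A_k(\rho')=A_k(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C_\epsilon$ be the event that the upper left $p\times q$ block of $W$ is within $\epsilon$ of $w(S,T)$. It has positive probability under $\w_\rho$. For $i>p$, let $\hat\xi_i$ be the lexicographically first $x\in K$ that minimizes $|w(x,T)-(W_{i1},\dots,W_{iq})|$. Define $\hat\eta_j\in L$ for $j>q$ in the same way. These are Borel functions of $W$.

Under any latent law, on $\mathcal C_\epsilon$, compactness and (F2) show that $(\xi_1,\dots,\xi_p,\eta_1,\dots,\eta_q)$ is uniformly close to $(gS,gT)$ for some $g\in G$. Then $(W_{i1},\dots,W_{iq})$ is close to $w(\xi_i,gT)=w(g^{-1}\xi_i,T)$. By (F1) and uniform continuity, there is a deterministic $\omega(\epsilon)\to0$ such that, on $\mathcal C_\epsilon$ and for all $i>p$ and $j>q$,
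\begin{gather}
|\hat\xi_i-g^{-1}\xi_i|+|\hat\eta_j-g^{-1}\eta_j|\le\omega(\epsilon),\label{eq:read1}\\
|W_{ij}-w(\hat\xi_i,\hat\eta_j)|\le\omega(\epsilon).\label{eq:read2}
\end{gather}

(1) The probability of $\mathcal C_\epsilon$ and the almost sure validity of~\eqref{eq:read2} on it depend only on $Q_{a+1}$, so they carry over to the competitor. By Fubini's theorem, we can fix its first $p$ row variables and first $q$ column variables so that $\mathcal C_\epsilon$ occurs and~\eqref{eq:read2} holds for almost every $(\xi_i,\eta_j)$. Then $\hat\xi_i$ is a function of $\xi_i$ alone, with some law $\mu_\epsilon$, and $\hat\eta_j$ is a function of $\eta_j$ alone, with some law $\nu_\epsilon$. Hence the intensity matrices of the competitor and of $\w_{\mu_\epsilon\otimes\nu_\epsilon}$ can be coupled within $\omega(\epsilon)$ entrywise. Take for $\rho'$ a weak cluster point of $\mu_\epsilon\otimes\nu_\epsilon$ as $\epsilon\to0$.

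(2) Let $F$ be continuous and $G$-invariant on $(K\times L)^k$. The variables $(\xi_{p+i},\eta_{q+i})_{i\le k}$ are independent of $\mathcal C_\epsilon$, so~\eqref{eq:read1} gives
\[
\int F\,d\rho^{\otimes k}=\lim_{\epsilon\to0}\E\big[F\big((\hat\xi_{p+i},\hat\eta_{q+i})_{i\le k}\big)\,\big|\,\mathcal C_\epsilon\big].
\]
The same holds for $\rho'$, and the right side depends only on $Q_{a+k}$. These integrals determine $A_k$.
\end{proof}

\begin{lemma}\label{lem:orbit}
If $A_k(\rho')=A_k(\rho)$ for all $k$, then $\rho'\in G\rho$.
\end{lemma}

\begin{proof}
For $g$ Haar distributed, $g\rho$ and $g\rho'$ are random points of the compact space of probability measures on $K\times L$. All products $\prod_i\int f_i\,d(\cdot)$, with $f_i$ continuous, have the same expectation under the two laws. By the Stone--Weierstrass theorem the laws agree. Their supports are $G\rho$ and $G\rho'$.
\end{proof}

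\begin{proof}[Proof of Theorem~\ref{th:red}]
Let $a$ be the size of a frame. If $k=k(\rho)$ is finite, Lemma~\ref{lem:read} shows that a graphon with the same $Q_{a+k}$ as $\w_\rho$ is equivalent to some $\w_{g\rho}$, hence to $\w_\rho$. Conversely, suppose that $s=s(\w_\rho)$ is finite and that $A_s(\rho')=A_s(\rho)$. Then $\w_{\rho'}$ has the same $Q_s$ as $\w_\rho$, so the two are equivalent. By Lemma~\ref{lem:read}, all their autocorrelations agree, and Lemma~\ref{lem:orbit} gives $\rho'\in G\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sym} and Corollary~\ref{cor:band}}

\begin{proof}[Proof of Theorem~\ref{th:sym}, part 1]
We show that $k(\rho)\le|G|$. Suppose that $A_{|G|}(\rho')=A_{|G|}(\rho)$. For continuous $f$, the families $(\int f\,d(g\rho))_{g\in G}$ and $(\int f\,d(g\rho'))_{g\in G}$ have the same first $|G|$ power sums, so they agree up to order. Hence $C(K\times L)$ is the union of the finitely many subspaces $\{f:\int f\,d\rho'=\int f\,d(g\rho)\}$. One of them must be the whole space.
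\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}, part 2]
By Lemma~\ref{lem:torus}, $G$ contains a nontrivial compact connected abelian group $H$. By (R1), $H$ moves some $x_0\in K$. Let $\chi$ be a nontrivial character of $H$ that is trivial on the stabilizer of $x_0$. It has infinite order because $H$ is connected. For a sequence $\theta=(\theta_j)_{j\ge1}$ of complex numbers of modulus one, let $m_\theta$ be the image under $h\mapsto hx_0$ of the probability density
\[
f_\theta=1+\sum_{j\ge1}2^{-j}\operatorname{Re}(\theta_j\chi^{j!})
\]
on $H$. The character $\chi$ defines a function on the orbit $Hx_0$, and $\int\bar\chi^{j!}\,dm_\theta=2^{-j-1}\theta_j$. So $m_\theta$ determines $\theta$. Take $H$-invariant probability measures $\mu_0,\nu_0$ with supports $K,L$, and set $\mu_\theta=(\mu_0+m_\theta)/2$ and $\rho_\theta=\mu_\theta\otimes\nu_0$.

We claim that $A_k(\rho_\theta)$ depends only on $\theta_1,\dots,\theta_k$. It is enough to check this for $\int_H\prod_{i\le l}f_\theta(h^{-1}h_i)\,dh$, with $l\le k$. Expand the product. A term survives the integration only if its dependence on $\theta$ is a factor $\prod_j\theta_j^{c_j}$, with integers $c_j$ such that
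\begin{equation}\label{eq:lac}
\sum_jc_j\,j!=0,\qquad\sum_j|c_j|\le k .
\end{equation}
If $J$ is the largest index with $c_J\ne0$, then $J!\le k(J-1)!$, so $J\le k$. This proves the claim.

Let $\mathbf1=(1,1,\dots)$ and fix $k$. It remains to find $\theta$ with $\theta_1=\dots=\theta_k=1$ and $\mu_\theta\notin G\mu_{\mathbf1}$. By Lemma~\ref{lem:group}, $G$ with the uniform metric is a Lipschitz image of a subset of some $\R^n$. Let $\theta_{k+1},\dots,\theta_{k+n+1}$ vary, with all other coordinates equal to $1$. The measures $\mu_\theta$ form a torus of dimension $n+1$ in a finite-dimensional space of measures. Choose a Lipschitz function $\varphi:K\to\R^N$ such that integration of $\varphi$ is injective on that space. Then the set of vectors $\int\varphi\,d\mu_\theta$ has Hausdorff dimension $n+1$, whereas $\{\int\varphi\,d(g\mu_{\mathbf1}):g\in G\}$ has dimension at most $n$. So the required $\theta$ exists. Hence $k(\rho_{\mathbf1})=\infty$, and Theorem~\ref{th:red} applies.
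\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Let $\mathcal V$ be the span of $G\rho$, and suppose that $A_2(\rho')=A_2(\rho)$. If a continuous $f$ annihilates $\mathcal V$, then $\int_G(\int f\,d(g\rho'))^2dg=0$, so $\int f\,d\rho'=0$. Hence $\rho'\in\mathcal V$. On $\mathcal V$, the equations $\int F\,dA_k(\rho')=\int F\,dA_k(\rho)$ are polynomial in $\rho'$. By Hilbert's basis theorem, finitely many of them imply all of them. Lemma~\ref{lem:orbit} gives $k(\rho)<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rank}}

\paragraph{Rank one} After a change of sign, $K,L\subset[0,\infty)$. The pair $(\max K,\max L)$ is the only maximizer of $w$. So it is a frame of size one and $G$ is trivial, which gives $s(\w)\le2$. For nonconstant $f$, the graphons $f(x)$ and $f(y)$ on the unit square have the same $Q_1$ and are not equivalent. So the bound is attained.

\paragraph{Rank three} Let $K=L=\{(1,2^{-1/2}\cos x,2^{-1/2}\sin x):x\in\R\}$. The dot product is
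\begin{equation}\label{eq:circle}
w(x,y)=1+\tfrac12\cos(x-y)=\frac13\sum_{l=0}^2\Big(1+\cos\big(x-\tfrac{2\pi l}3\big)\Big)\Big(1+\cos\big(y-\tfrac{2\pi l}3\big)\Big),
\end{equation}
and $G$ consists of the rotations and reflections of the circle. Let $\nu$ be uniform, and let $\mu$ have density $1+\sum_{j\ge1}e^{-j!}\cos(j!\,x)$ with respect to $\nu$. Given $k\ge1$, obtain $\mu'$ by changing the sign of the term $j=k+1$. By~\eqref{eq:lac}, $A_k$ is unchanged. A symmetry sending $\mu$ to $\mu'$ would preserve the first Fourier coefficient, so it would be $x\mapsto\pm x$, which fixes $\mu$. Thus $k(\mu\otimes\nu)=\infty$, and $s(\w)=\infty$ by Theorem~\ref{th:red}.

\paragraph{Rank two, lower bound} Consider a graphon equal to $1$ on diagonal blocks with row masses $p_i$ and column masses $q_i$, and to $0$ elsewhere. Each moment of $Q_2$ is a product of sums $\sum_ip_i^mq_i^n$ with $m,n\in\{1,2\}$. Take for the pairs $(9p_i,9q_i)$ either
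\[
(4,3),\ (3,4)\qquad\text{or}\qquad(4,4),\ (4,1),\ (1,4).
\]
In both cases, $\sum_i(9p_i)^m(9q_i)^n$ equals $24$, $84$, $84$, $288$ for $(m,n)=(1,1)$, $(2,1)$, $(1,2)$, $(2,2)$. So the two graphons have the same $Q_2$. Their ranks are two and three.

\paragraph{Rank two, upper bound} Two graphons with the same $Q_3$, one of rank two, both have rank two. We write them as dot product graphons with latent laws $\rho=\mu\otimes\nu$ and $\rho'=\mu'\otimes\nu'$, and mark the objects of the second with primes. An invertible matrix $\gamma$ acts by $\gamma(u,v)=(\gamma u,\gamma^{-T}v)$, which preserves the dot product. We shall show that $\rho'=\gamma\rho$ for some $\gamma$.

Call a subset of $\R^2$ \emph{pointed} if it lies in a closed sector with apex $0$ and aperture less than $\pi$. The supports $K$ and $L$ are pointed, since each has nonnegative dot products with a basis.

\begin{lemma}\label{lem:cone}
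Let $K\subset\R^2$ be compact, pointed and spanning. If $|\det\gamma|=1$ and $\gamma K\subset K$, then $\gamma K=K$, and $\gamma$ is the identity or a reflection, that is, an involution of determinant $-1$.
\end{lemma}

\begin{proof}
The powers of $\gamma$ are bounded, and so are their inverses because $|\det\gamma|=1$. Thus $\gamma$ is orthogonal for some inner product, and $\gamma K=K$. A nontrivial rotation cannot preserve the closed convex cone generated by $K$.
\end{proof}

The support of $Q_2$ consists of the products $UV$, where $U$ has rows in $K$ and $V$ has columns in $L$. We call such a pair $(U,V)$ a \emph{factorization} of $UV$. Let $B$ maximize the determinant on this support, and the Frobenius norm among those maximizers. In every factorization of $B$, both $|\det U|$ and $|\det V|$ are maximal. The following two propositions are proved in Appendices~\ref{app:extremal} and~\ref{app:reflection}.

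\begin{proposition}\label{prop:extremal}
The matrix $B$ has at most one factorization for each sign of $\det V$.
\end{proposition}

\begin{proposition}\label{prop:reflection}
Let $\sigma$ be a reflection. Suppose that $\rho$ and $\rho'$ define dot product graphons of rank two with the same $Q_3$, that $\rho+\sigma\rho=\rho'+\sigma\rho'$, and that both marginals of this measure have pointed support. Then $\rho'\in\{\rho,\sigma\rho\}$.
\end{proposition}

Change coordinates in each model so that $(B,I)$ is a factorization of $B$. If there is a second factorization $(U,V)$, set $\gamma=V^T$, so that $\det\gamma=-1$. Otherwise set $\gamma=I$. Let $u_3,v_3$ be the latent vectors of the third row and column, and put
\[
\hat u=(W_{31},W_{32})^T,\qquad\hat v=B^{-1}(W_{13},W_{23})^T .
\]
When the upper left quadruplet equals $B$, the pair $(\hat u,\hat v)$ is $(u_3,v_3)$ or $\gamma(u_3,v_3)$, according to the factorization. Hence the support of $Q_3$ determines the set
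\[
\Omega=(K_1\times L_1)\cup(K_2\times L_2),\qquad K_1=K,\quad K_2=\gamma K,\quad L_1=L,\quad L_2=\gamma^{-T}L,
\]
and $\Omega=\Omega'$. Now condition on the quadruplet being within $\epsilon$ of $B$, and let $\epsilon\to0$ along a suitable sequence. By compactness, the latent vectors of the quadruplet concentrate on the factorizations of $B$. They are independent of $(u_3,v_3)$. The limiting law of $(\hat u,\hat v)$ therefore gives
\begin{equation}\label{eq:mix}
c\rho+(1-c)\gamma\rho=c'\rho'+(1-c')\gamma'\rho'\qquad\text{for some }c,c'\in[0,1].
\end{equation}

\emph{Case 1: $K_1\ne K_2$ and $L_1\ne L_2$.} By Lemma~\ref{lem:cone}, neither of $K_1,K_2$ contains the other, and likewise for $L_1,L_2$. So $\Omega$ is not a product set, and the second model is also in Case~1. The minimal nonempty sections $\{v:(u,v)\in\Omega\}$ are $L_1$ and $L_2$, and $K_i=\{u:\{u\}\times L_i\subset\Omega\}$. After replacing $\rho'$ by $\gamma'\rho'$ if necessary, we have $K_i'=K_i$ and $L_i'=L_i$.

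Pick $v^*\in L_1\setminus L_2$. In both models, the $2\times3$ matrix $(B,Bv^*)$ lies in the support of the first two rows, and its left block can only arise from the factorization $(B,I)$. Condition on the first two rows being within $\epsilon$ of it. As $\epsilon\to0$, the law of $\hat u$ tends to $\mu$ in one model and to $\mu'$ in the other. So $\mu=\mu'$, and symmetrically $\nu=\nu'$.

\emph{Case 2: neither model is in Case 1.} By Lemma~\ref{lem:cone}, each of $\gamma,\gamma'$ is the identity or a reflection. Both therefore preserve $\Omega$. The two projections of $\Omega$ are pointed, because $\hat u$ and $B\hat v$ have nonnegative entries. If $\gamma$ and $\gamma'$ are both reflections, then Lemma~\ref{lem:cone}, applied to $\gamma\gamma'$ and the first projection, gives $\gamma=\gamma'$. If both are the identity, then~\eqref{eq:mix} gives $\rho=\rho'$. Otherwise $\gamma,\gamma'\in\{I,\sigma\}$ for a single reflection $\sigma$. Adding to~\eqref{eq:mix} its image under $\sigma$ gives $\rho+\sigma\rho=\rho'+\sigma\rho'$, a measure supported by $\Omega$. Proposition~\ref{prop:reflection} completes the proof of Theorem~\ref{th:rank}. \qed

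\section{Applications}\label{sec:app}

\subsection{Block models and mixed memberships}

The symmetries of a dot product graphon are linear, as one sees by pairing with a basis in $L$. If the convex hull of $K$ is a polytope, they permute its vertices, so $G$ is finite and $s(\w)<\infty$. This covers degree-corrected latent block models with arbitrary bounded distributions of degree parameters. It also covers mixed membership models with an arbitrary membership distribution whose support contains the pure types.

Sometimes the size is explicit. Suppose that $K$ and $L$ each contain only one basis of $\R^r$ of maximal volume, up to order, and that the $r^2$ dot products between these bases are distinct. Then the two bases form a frame and $G$ is trivial. So $s(\w)\le r+1$ for every full latent law.

Large finite groups do force large submatrices. Restrict~\eqref{eq:circle} to the vertices of a regular $N$-gon, $N\ge3$. Take $\nu$ uniform and $\mu(\{x\})=(1+\frac12\cos(x-\phi))/N$. For $k<N$, averaging over the $N$ rotations removes all dependence of $A_k$ on $\phi$, whereas each orbit is finite. So $s(\w)\ge N=|G|/2$. In particular, no size serves all block models of rank three.

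\subsection{Latent position models}

Theorem~\ref{th:sym} does not require finite rank. If $K=L=[0,1]$, then $G$ is a compact group of homeomorphisms of an interval, so $|G|\le2$. Hence every $C^1$ graphon on the unit square that satisfies (R1) and (R2) is determined by a finite submatrix.

For the latent distance kernel $w(x,y)=\exp(-|x-y|^2)$ on a planar convex body $K=L$, the group $G$ is the isometry group of $K$. If $K$ is a square, a single size works for all full latent laws. If $K$ is a disc, some full latent law is determined by no finite submatrix. By Corollary~\ref{cor:band}, polynomial densities on the disc are still determined by finite submatrices.

\subsection{Network comparison}

Consider a Poisson network with $m\ge s$ rows and $n\ge s$ columns. For $y\in\mathbb N^{s\times s}$, let $\hat p(y)$ be the proportion of ordered $s\times s$ submatrices equal to $y$. This is a $U$-statistic, with mean $p(y)$. Two submatrices chosen at random share a row or a column with probability at most $s^2(1/m+1/n)$, and they are independent otherwise. So $\E\|\hat p-p\|_{\ell^2}^2\le s^2(1/m+1/n)$.

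Given two independent networks, reject the hypothesis that their graphons are equivalent when
\[
\|\hat p_1-\hat p_2\|_{\ell^2}^2>\frac{s^2}{\alpha}\Big(\frac1{m_1}+\frac1{n_1}+\frac1{m_2}+\frac1{n_2}\Big).
\]
By Markov's inequality, this test has level at most $\alpha$. Its power tends to one as the four dimensions grow, provided that the two laws $Q_s$ differ. With $s=3$, Theorem~\ref{th:rank} makes it consistent against every alternative in which at least one graphon has rank at most two.

In rank three, no fixed size has this property. For each $s$, example~\eqref{eq:circle} gives two inequivalent graphons with the same $Q_{2s}$. Under them, all square-integrable $U$-statistics of size $s\times s$ have the same means and covariances, at every network size.

\section{Discussion}\label{sec:disc}

\paragraph{Binary networks} The positive results rely on Assumption~\ref{ass}, which gives access to all powers of each intensity. It fails for Bernoulli entries, and this explains the contrast with \citet{dharmawan} in rank two. The negative results need no assumption on $\mathcal L$, except to ensure that inequivalent graphons generate different networks.

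\paragraph{Quadruplets in rank two} Our lower bound in rank two uses a competitor of rank three. We do not know whether a quadruplet suffices when the competitor is also required to have rank two.

\paragraph{Size of frames} Proposition~\ref{prop:frame} is proved by compactness and gives no general bound on $a$. It would be useful to know whether $a$ can be bounded in terms of the latent dimensions alone.

\paragraph{Stability} Our proofs condition on rare values of the intensities. They establish identifiability and consistency, but give no rates of estimation.

\appendix

\section{Existence of frames}\label{app:frame}

We use two classical results.
\begin{itemize}
\item A map from a compact metric space to itself that does not decrease distances is a surjective isometry \citep[Section~1.6]{burago}.
\item Nagumo's theorem \citep[Chapter~4]{aubin}. Let $K\subset\R^d$ be compact and $X:K\to\R^d$ continuous, with $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(x+tX(x),K)=0$ for all $x\in K$. Then each point of $K$ is the initial value of a solution $[0,\infty)\to K$ of $\dot x=X(x)$.
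\end{itemize}
The strategy of turning small deformations into an infinitesimal motion comes from rigidity theory \citep{asimow}. Below, $C$ denotes constants that depend only on $(K,L,w)$.

\begin{lemma}\label{lem:group}
There are finite sets $S_0\subset K$ and $T_0\subset L$ such that (R2) holds with $y$ restricted to $T_0$, its analogue for columns holds with $S_0$, and, on $K$ and $L$,
\begin{equation}\label{eq:bilip}
|x-x'|\le C|w(x,T_0)-w(x',T_0)|,\qquad|y-y'|\le C|w(S_0,y)-w(S_0,y')|.
\end{equation}
The symmetries form a compact group of homeomorphisms with a common Lipschitz constant. If $z_0$ is the vector listing the points of $S_0$ and $T_0$, the uniform distance between $g,g'\in G$ is at most $C|gz_0-g'z_0|$.
\end{lemma}

\begin{proof}
By (R2) and compactness, some finite $T_0$ makes the differential of $x\mapsto w(x,T_0)$ injective at every point of $K$. This gives~\eqref{eq:bilip} for $|x-x'|<\delta$, for some $\delta>0$. The remaining pairs form a compact set, which by (R1) is separated after adding finitely many points to $T_0$. The same argument gives $S_0$.

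By~\eqref{eq:bilip}, the metric $\max_{y\in L}|w(x,y)-w(x',y)|$ on $K$ is bi-Lipschitz equivalent to the Euclidean one. A symmetry does not decrease this metric, so it is a surjective isometry for it. The same holds on $L$. Thus $G$ is a closed subgroup of a product of two compact isometry groups. Finally, for $h\in G$,
\[
|hx-x|\le C|w(hx,T_0)-w(hx,hT_0)|\le C|hz_0-z_0|,
\]
and similarly on $L$. Apply this to $h=g^{-1}g'$.
\end{proof}

A \emph{partial symmetry} is a pair of maps $S\to K$ and $T\to L$ that preserves $w$, where $S_0\subset S\subset K$ and $T_0\subset T\subset L$. By~\eqref{eq:bilip}, a partial symmetry that fixes $z_0$ is the identity on its domain.

\begin{lemma}\label{lem:flow}
Let $(\phi_\lambda)$ be a net of partial symmetries whose domains eventually contain each point of $K$ and $L$. Suppose that $\epsilon_\lambda=|\phi_\lambda z_0-z_0|$ is positive and tends to $0$, and that $(\phi_\lambda z_0-z_0)/\epsilon_\lambda\to\dot z$. Then $G$ contains a continuous semigroup $(g_t)_{t\ge0}$ with $g_tz_0=z_0+t\dot z+o(t)$.
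\end{lemma}

\begin{proof}
Fix $x\in K$. Eventually $w(\phi_\lambda x,\phi_\lambda T_0)=w(x,T_0)$, so~\eqref{eq:bilip} gives $|\phi_\lambda x-x|\le C\epsilon_\lambda$. Every cluster point $X$ of $(\phi_\lambda x-x)/\epsilon_\lambda$ satisfies
\[
\nabla_xw(x,y)\cdot X=-\nabla_yw(x,y)\cdot\dot y\qquad(y\in T_0),
\]
where $\dot y$ is the component of $\dot z$ at $y$. This linear system has full column rank. So the quotient has a limit $X(x)$, which is continuous in $x$. Since $\phi_\lambda x\in K$, the field $X$ satisfies Nagumo's condition. We obtain a field $X'$ on $L$ in the same way. Expanding $w(\phi_\lambda x,\phi_\lambda y)=w(x,y)$ gives
\[
\nabla_xw(x,y)\cdot X(x)+\nabla_yw(x,y)\cdot X'(y)=0\qquad\text{on }K\times L .
\]

For each point of $K$ or $L$, choose a solution of the corresponding differential equation, and let $g_t$ send the point to the value of that solution at time $t$. The last identity shows that $g_t\in G$. Any solution $x(t)$ starting from $x$ satisfies $w(x(t),g_ty)=w(x,y)$ for all $y$. Since $g_t$ is onto $L$, (R1) gives $x(t)=g_tx$. Solutions are therefore unique, in $L$ as well, and $(g_t)$ is a semigroup. It is continuous by Lemma~\ref{lem:group}, and it has the stated derivative.
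\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Every finite pair $\lambda=(S,T)$ containing $(S_0,T_0)$ satisfies (F1). Suppose that none satisfies (F2). Then on each $\lambda$ there is a partial symmetry $\phi_\lambda$ that is not the restriction of an element of $G$. Order the pairs $\lambda$ by inclusion. After composing $\phi_\lambda$ with an element of $G$, we may assume that
\begin{equation}\label{eq:min}
\epsilon_\lambda:=|\phi_\lambda z_0-z_0|=\min_{g\in G}|g\phi_\lambda z_0-z_0|>0 .
\end{equation}
By Tychonoff's theorem, a subnet converges pointwise on $K$ and $L$. Its limit $g$ preserves $w$, so $g\in G$ and $\epsilon_\lambda\le|g^{-1}\phi_\lambda z_0-z_0|\to0$. Along a further subnet, Lemma~\ref{lem:flow} applies. Then
\[
|g_{\epsilon_\lambda}^{-1}\phi_\lambda z_0-z_0|\le C|\phi_\lambda z_0-g_{\epsilon_\lambda}z_0|=o(\epsilon_\lambda),
\]
which contradicts~\eqref{eq:min}.
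\end{proof}

\begin{lemma}\label{lem:torus}
If $G$ is infinite, it contains a nontrivial compact connected abelian subgroup.
\end{lemma}

\begin{proof}
Since $G$ is compact, there is a sequence of nontrivial symmetries tending to the identity. Lemma~\ref{lem:flow} applies to a subsequence, with $|\dot z|=1$. The closure of $\{g_t:t\ge0\}$ is connected, commutative and nontrivial. It is a closed subsemigroup of a compact group, hence a group.
\end{proof}

\section{The extremal quadruplet}\label{app:extremal}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
Two factorizations of $B$ with the same sign have the form $(U,V)$ and $(U\gamma^T,\gamma^{-T}V)$, with $\det\gamma=1$. Let $u_1,u_2$ be the rows of $U$. Since $|\det U|$ is maximal, Cramer's rule shows that every point of $K$ has coordinates in $[-1,1]$ in the basis $(u_1,u_2)$. This applies to $\gamma u_1$ and $\gamma u_2$, so $\Tr\gamma\le2$.

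Mixing the two factorizations gives the matrices $B_+=U\gamma^TV$ and $B_-=U\gamma^{-T}V$. They lie in the support of $Q_2$ and have the same determinant as $B$. By the Cayley--Hamilton theorem,
\[
B_++B_-=(\Tr\gamma)B .
\]
All three matrices are nonnegative and nonzero, so $\Tr\gamma>0$. If $\Tr\gamma=2$, strict convexity of the squared Frobenius norm and the choice of $B$ give $B_+=B$, so $\gamma=I$.

Suppose that $0<\Tr\gamma<2$. After a change of coordinates, $\gamma=\gamma^{-T}$ is the rotation by an angle $t\in(0,\pi/2)$. Label the rows so that $u_2$ lies at an angle $\phi\in(0,\pi)$ counterclockwise from $u_1$. Maximality gives $|\det(u_1,\gamma u_2)|\le|\det(u_1,u_2)|$, that is, $|\sin(\phi+t)|\le\sin\phi$. This forces $\phi+t>\pi/2$. So the convex cone generated by $K$, which contains $u_1,u_2,\gamma u_2$, has aperture greater than $\pi/2$. The same argument applies to $L$. Two such cones cannot have nonnegative dot products with each other.
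\end{proof}

\section{Removing the reflection}\label{app:reflection}

We prove Proposition~\ref{prop:reflection}. Choose coordinates with $\sigma=\sigma^{-T}=\operatorname{diag}(1,-1)$. Write $\mu_\pm=(\mu\pm\sigma\mu)/2$, and similarly for the other measures. The hypothesis says that
\begin{equation}\label{eq:even}
\mu_+=\mu'_+,\qquad\nu_+=\nu'_+,\qquad\mu_-\otimes\nu_-=\mu'_-\otimes\nu'_- .
\end{equation}
The supports of $\mu_+$ and $\nu_+$ are pointed and $\sigma$-invariant, so they meet the second axis at most at $0$. As odd measures vanish on the fixed points of $\sigma$, none of $\mu_-,\mu_-',\nu_-,\nu_-'$ charges either axis. Set
\[
\Delta_\mu=\mu_-^{\otimes2}-(\mu'_-)^{\otimes2},\qquad\Delta_\nu=\nu_-^{\otimes2}-(\nu'_-)^{\otimes2}.
\]
It suffices to show that $\Delta_\mu=\Delta_\nu=0$. Indeed, then $\mu'_-=\pm\mu_-$ and $\nu'_-=\pm\nu_-$, and~\eqref{eq:even} lets us take the same sign in both.

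We write $[\,\cdot\,]$ for the image of a signed measure on row and column vectors under the map that forms their matrix of dot products. This matrix is unchanged when $\sigma$ acts on all the vectors. So $[\,\cdot\,]$ vanishes on any product of even and odd measures with an odd number of odd factors. The next two lemmas, together with the transpose of the second, cover all cases.

\begin{lemma}
If $(\mu_-,\mu'_-)\ne(0,0)$ and $(\nu_-,\nu'_-)\ne(0,0)$, then $\Delta_\mu=\Delta_\nu=0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:even}, either $\mu'_-=t\mu_-$ and $\nu'_-=t^{-1}\nu_-$ for some $t\ne0$, or, up to exchanging the models, $\mu'_-=0$ and $\nu_-=0$. In both cases $\Delta_\mu=c_1\alpha^{\otimes2}$ and $\Delta_\nu=c_2\beta^{\otimes2}$, where $\alpha,\beta$ are nonzero odd measures and $c_1,c_2$ are both zero or both nonzero. Expanding the equality of the laws $Q_2$ and using~\eqref{eq:even} gives
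\begin{equation}\label{eq:quad}
c_1[\alpha^{\otimes2}\otimes\nu_+^{\otimes2}]+c_2[\mu_+^{\otimes2}\otimes\beta^{\otimes2}]=0 .
\end{equation}
Let $k$ and $l$ be the least degrees of a nonzero moment of $\alpha$ and of $\beta$. By transposition, we may assume that $k\le l$.

The support of $\nu_+$ spans the plane, so it contains a point $v$ off both axes. Then $(v,\sigma v)$ is a basis. Hence $\int\langle u,v\rangle^j\langle u,\sigma v\rangle^{k-j}\,\alpha(du)\ne0$ for some $j$. We have $j\ne k/2$, since otherwise the integrand would be even. Applying $\sigma$ if necessary, we may take $j<k/2$.

Integrate $(W_{11}W_{21})^j(W_{12}W_{22})^{k-j}$ against~\eqref{eq:quad}. This polynomial has degree $2j<l$ in the first column vector, so the second term vanishes. What remains is
\[
c_1\iint\Big(\int\langle u,v_1\rangle^j\langle u,v_2\rangle^{k-j}\,\alpha(du)\Big)^2\nu_+(dv_1)\,\nu_+(dv_2)=0 .
\]
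The integrand is continuous, and positive at the point $(v,\sigma v)$ of the support. So $c_1=0$, and therefore $c_2=0$.
\end{proof}

\begin{lemma}
If $\nu_-=\nu'_-=0$, then $\Delta_\mu=0$.
\end{lemma}

\begin{proof}
Here $\nu=\nu'$ is $\sigma$-invariant, with support $L$. We view $\Delta=\Delta_\mu$ as a measure on matrices $U$; it is invariant under $U\mapsto U\sigma$. Equality of the laws of the $2\times3$ submatrices gives $[\Delta\otimes\nu^{\otimes3}]=0$. We show that convolution with $\nu$ can be inverted.

\emph{Step 1: an identity.} Write the $2\times3$ submatrix as $(M,c)=(UV,Uv_3)$. If $M$ is invertible, then $M^{-1}c=V^{-1}v_3$. For a Borel set $E\subset\R^2$, a real $z>0$ and a polynomial $F$, integrate the function $|\det M|^z\mathbf1_E(M^{-1}c)F(M)$, defined as zero for singular $M$. The substitution $(U,V)\mapsto(U\sigma,\sigma V)$ shows that the two signs of $\det V$ contribute equally. Hence
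\begin{equation}\label{eq:conv}
\int|\det U|^z\int_{\det V>0}F(UV)\,(\det V)^z\,\nu(VE)\;\nu^{\otimes2}(dV)\,\Delta(dU)=0 .
\end{equation}

\emph{Step 2: the choice of $E$.} Let $D$ be the closed convex cone generated by $L$, and let $v^*$ span its counterclockwise boundary ray. If $V$ has columns in $L$ and $\det V>0$, then $V^{-1}D$ is a pointed sector containing the first quadrant. Its polar angles lie in $(-\pi/2,\theta(V)]$, where $\theta(V)\in[\pi/2,\pi)$ is the polar angle of $V^{-1}v^*$.

Let $\mathcal M$ be the compact set of such $V$ with maximal determinant. Let $\theta^*$ be the maximum of $\theta$ on $\mathcal M$, and $\mathcal M^*$ the set where it is attained. Fix $V_0\in\mathcal M^*$. For $V\in\mathcal M^*$, the matrix $V_0^{-1}V$ has determinant $1$, and its entries are in $[-1,1]$ by Cramer's rule. It has the eigenvector $e^*=(\cos\theta^*,\sin\theta^*)$, with a positive eigenvalue $\lambda$. As $\lambda+1/\lambda\le2$, we get $\lambda=1$. Thus
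\begin{equation}\label{eq:shear}
\mathcal M^*\subset V_0\mathcal N,
\end{equation}
where $\mathcal N$ is the one-parameter group of shears fixing $e^*$.

For $0<\epsilon<\pi/2$, let $E_\epsilon$ be the open sector of polar angles $(\theta^*-\epsilon,\pi)$. The open cone $V_0E_\epsilon$ contains $v^*$, so it meets $L$ and $\nu(V_0E_\epsilon)>0$. By Fatou's lemma, $\nu(VE_\epsilon)$ is bounded below by a positive constant near $V_0$. We can therefore normalize
\[
\mathbf1_{\{\det V>0\}}(\det V)^z\,\nu(VE_\epsilon)\;\nu^{\otimes2}(dV)
\]
to a probability measure $\kappa_{\epsilon,z}$, and this measure concentrates on $\mathcal M$ as $z\to\infty$. It is also carried by $\{\theta(V)>\theta^*-\epsilon\}$. Letting $z\to\infty$ and then $\epsilon\to0$ along subsequences, we find a weak limit $\kappa$ of measures $\kappa_{\epsilon,z}$ that is carried by $\mathcal M^*$.

\emph{Step 3: inversion.} Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ on $2\times2$ matrices. Define operators on $\mathcal P_n$ by $R_VF(U)=F(UV)$ and $R_\kappa=\int R_V\,\kappa(dV)$. The operators $R_N$, $N\in\mathcal N$, form a polynomial one-parameter group. They thus have the form $\exp(tZ)$ for a single nilpotent $Z$, and any average of them is unipotent. By~\eqref{eq:shear} and $R_{V_0N}=R_{V_0}R_N$, the operator $R_\kappa$ is invertible. Hence $R_{\kappa_{\epsilon,z}}$ is invertible for some $\epsilon$ and $z$.

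Fix this $\epsilon$. The determinant of $R_{\kappa_{\epsilon,z}}$ is analytic in $z>0$, so the operator is invertible outside a discrete set of values of $z$. For the other values, \eqref{eq:conv} with $E=E_\epsilon$ gives
\[
\int|\det U|^zF(U)\,\Delta(dU)=0\qquad\text{for all }F\in\mathcal P_n .
\]
By continuity this holds at $z=1$. Since $n$ is arbitrary, $\Delta$ vanishes on the set of invertible matrices.

\emph{Step 4: singular matrices.} The measure $\Delta$ changes sign under $(u_1,u_2)\mapsto(u_1,\sigma u_2)$. So it also vanishes where $u_1$ and $\sigma u_2$ are linearly independent. At every remaining pair, $u_1=0$ or $u_2$ lies on an axis. Since $\mu_-$ and $\mu'_-$ do not charge the axes, $\Delta=0$.
\end{proof}

\end{document}
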